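# A SHORT PROOF OF THE STRONG UNIFORM CONSISTENCY OF RECURSIVE KERNEL ESTIMATORS OF DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of the theorem of Isogai and Hirose on the strong uniform consistency of recursive kernel estimators of a distribution function. The proof consists of one deterministic inequality and the strong law of large numbers for Bernoulli trials. For independent and identically distributed observations, it requires only a continuous distribution function, an integrable kernel with integral one, and bandwidths tending to zero. Their asymptotic expansions and normal limit theorems are also reproved, under their smoothness, kernel and bandwidth conditions.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent observations from a continuous cumulative distribution function (cdf) $F$, which is to be estimated.

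Kernel estimators of $F$ that use one bandwidth for the whole sample have a long history. Their uniform convergence was studied by Nadaraya [8], Winter [13] and Yamato [14], and later, uniformly in the bandwidth, by Chacón and Rodríguez-Casal [1] and Mason and Swanepoel [7]. Such an estimator is a convolution of the empirical cdf with a rescaled kernel, which makes the Glivenko–Cantelli theorem easy to apply.

Isogai and Hirose [6] considered a recursive estimator $F_n$, in which the $j$th observation keeps its own bandwidth $h_j$, so that the convolution structure is lost. Related estimators were studied by Slaoui [10]. Theorem 3.2 of [6] states that $\sup_x|F_n(x)-F(x)|\to0$ with probability one (w.p.1) under the following assumptions.

- The cdf $F$ has a probability density function (pdf) $f$, and the kernel $k$ is a bounded pdf.
- One of four regularity conditions on $f$ and $k$ holds (Condition A of [6]).
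- $h_n\to0$, and either $nh_n/\log\log n\to\infty$ or $\sum_n(n^2h_n)^{-1}<\infty$.

The proof there passes through the almost sure $L^1$ convergence of the recursive density estimator, for which it relies on theorems of Devroye [3], Glick [4] and Stein [11].

The proof given here rests on a simple observation. The empirical cdf describes an observation picked at random from the sample, and $F_n$ describes the same observation after a displacement which is small with high probability. It is therefore enough to count observations to the left of finitely many quantiles. Condition A, the lower restrictions on $h_n$, the existence of $f$, and the boundedness and nonnegativity of $k$ are not needed.

The individual devices are known. Adding noise to a randomly chosen observation is the usual way to simulate from a kernel estimate (Silverman [9, Section 6.4]). Its recursive form appears in Hilbert [5, Section 2], who treats a different problem, in which each new observation is drawn from the current estimate. Our inequality is of the kind used to prove Slutsky's lemma (Cramér [2, Section 20.6]), and the quantile grid comes from the usual proof of the Glivenko–Cantelli theorem (van der Vaart [12, Theorem 19.1]). The contribution is to combine them in a single step. The consistency proof invokes none of these results.

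Section 2 fixes the notation. Section 3 contains the main theorem and its complete proof. Sections 4 and 5, on which that proof does not depend, recover the asymptotic expansions and the asymptotic normality obtained in [6].

## 2. Recursive kernel estimators

Integrals and suprema without limits extend over the real line $R$, and $I(A)$ is the indicator of $A$. A *kernel* is a real Borel function $k$ with
$$M_0=\int|k(u)|\,du<\infty,\qquad \int k(u)\,du=1 .$$
The *bandwidths* $h_1,h_2,\dots$ are positive numbers tending to zero. With $K(x)=\int_{-\infty}^xk(u)\,du$, the estimator of [6] and the empirical cdf are, respectively,
$$F_n(x)=\frac1n\sum_{j=1}^nK\Big(\frac{x-X_j}{h_j}\Big),\qquad G_n(x)=\frac1n\sum_{j=1}^nI(X_j\le x).\tag{2.1}$$

Suppose that $k$ is a pdf, and hold the observations fixed. On an auxiliary probability space with probability $P^*$, let $J$ be uniform on $\{1,\dots,n\}$, and let $U$ be independent of $J$ with pdf $k$. Then (2.1) reads
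$$F_n(x)=P^*(X_J+h_JU\le x),\qquad G_n(x)=P^*(X_J\le x).\tag{2.2}$$

## 3. Consistency of the estimators

The only limit theorem used in the next proof is Borel's strong law for Bernoulli trials: for each fixed $q$, $G_n(q)\to F(q)$ w.p.1.

**THEOREM 3.1.** *Let $F$ be continuous, let $k$ be any kernel, and let $h_n\to0$. Then*
$$\sup_x|F_n(x)-F(x)|\to0\quad\text{as }n\to\infty\quad\text{w.p.1.}$$

**PROOF.** First let $k$ be a pdf, as in [6]. Fix an integer $m\ge3$, choose $q_1<\dots<q_{m-1}$ with $F(q_i)=i/m$, and let $\delta>0$ be the smallest gap between these points. Put $q_i=-\infty$ for $i\le0$ and $q_i=\infty$ for $i\ge m$. Set
$$\eta_n=\max_{0<i<m}|G_n(q_i)-F(q_i)|,\qquad p_n=P^*(|h_JU|>\delta)=\frac1n\sum_{j=1}^n\int_{|u|>\delta/h_j}k(u)\,du .$$
Borel's law gives $\eta_n\to0$ w.p.1. Also $p_n\to0$, because the terms being averaged tend to zero.

Given $x$, take $i$ with $q_i\le x<q_{i+1}$, so that $q_{i-1}\le x-\delta$ and $x+\delta\le q_{i+2}$. The two random variables in (2.2) differ by at most $\delta$, except on an event of $P^*$-probability $p_n$. Hence
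$$G_n(q_{i-1})-p_n\le F_n(x)\le G_n(q_{i+2})+p_n .\tag{3.1}$$
Both $F(q_{i-1})$ and $F(q_{i+2})$ lie within $2/m$ of $F(x)$, and so
$$\sup_x|F_n(x)-F(x)|\le 2/m+\eta_n+p_n .$$
Let $n\to\infty$, and then let $m\to\infty$ through the integers. This proves the assertion when $k$ is a pdf, and with it Theorem 3.2 of [6].

Any other kernel splits, through its positive and negative parts, as $k=ak_1-bk_2$ with pdf's $k_1,k_2$ and $a-b=1$. The corresponding estimators satisfy $F_n-F=a(F_{n,1}-F)-b(F_{n,2}-F)$, and the general case follows. $\square$

The next corollary contains Theorem 3.1 of [6].

**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1, $E\big[\sup_x|F_n(x)-F(x)|^2\big]\to0$.*

**PROOF.** By continuity the supremum may be taken over the rationals, so it is measurable. It is at most $M_0+1$, and bounded convergence applies. $\square$

**REMARK 3.1.** (i) Continuity of $F$ is necessary, since each $F_n$ is continuous.

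(ii) When $k$ is a pdf, there is also a routine textbook route to Theorem 3.1, so we claim no priority for the weaker hypotheses. It has three stages. One applies a strong law for independent, non-identically distributed variables to $F_n(x)-EF_n(x)$, shows separately that $EF_n(x)\to F(x)$, and obtains uniformity from Pólya's theorem, which is itself proved with a quantile grid. The proof above keeps only the grid: widening the bracket by one cell on each side in (3.1) absorbs the smoothing. No mean or variance of $F_n$ is computed, and no law of large numbers is applied to the kernel terms.

(iii) Independence enters only through $G_n(q)\to F(q)$. Thus the same proof works for every sequence of observations for which this holds w.p.1 at each $q$, such as a stationary ergodic sequence with continuous marginal cdf $F$.

(iv) The $L^1$ convergence of the density estimator, used as an intermediate step in [6], is bypassed and is not asserted here.

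## 4. Asymptotic expansions of the estimators

The variance of $F_n$ can also be read off from that of $G_n$.

**LEMMA 4.1.** *Under the assumptions of Theorem 3.1, for each $x$,*
$$n\operatorname{Var}\big(F_n(x)-G_n(x)\big)\to0\quad\text{and}\quad n\operatorname{Var}F_n(x)\to F(x)(1-F(x)).$$

**PROOF.** The variables $R_j=K((x-X_j)/h_j)-I(X_j\le x)$ are independent, and $R_j$ has the same law as $K((x-X_1)/h_j)-I(X_1\le x)$. The latter is bounded by $M_0+1$ in absolute value. It tends to zero whenever $X_1\ne x$, hence w.p.1. Therefore $ER_j^2\to0$, and
$$n\operatorname{Var}\big(F_n(x)-G_n(x)\big)\le \frac1n\sum_{j=1}^nER_j^2\to0 .$$
Since $n\operatorname{Var}G_n(x)=F(x)(1-F(x))$, the triangle inequality for standard deviations gives the second limit. $\square$

For an integer $s\ge1$, let $\mathcal K_s$ consist of the kernels with $\int|u^sk(u)|\,du<\infty$ and $\int u^ik(u)\,du=0$ for $0<i<s$. Write $\|g\|=\sup_x|g(x)|$ and
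$$M_s=\frac1{s!}\int|u^sk(u)|\,du,\qquad \mu_s=\frac1{s!}\int u^sk(u)\,du,\qquad H_n=\frac1n\sum_{j=1}^nh_j^s .$$
Two smoothness hypotheses are treated separately in [6]. One condition covers both.

**CONDITION S.** For some integer $s\ge1$, $k\in\mathcal K_s$, the cdf $F$ is $s-1$ times differentiable, and $F^{(s-1)}$ is an indefinite integral of a bounded Borel function $g$.

**REMARK 4.1.** Let $F$ have a pdf $f$. As usual in Taylor's formula, the existence of $f^{(r)}$ for $r\ge1$ is taken to include that $f^{(r-1)}$ is its indefinite integral. This is automatic if $f^{(r)}$ exists everywhere and is bounded or integrable.

(i) If $r\ge0$, $f^{(r)}$ is bounded and $k\in\mathcal K_{r+1}$, then Condition S holds with $s=r+1$ and $g=f^{(r)}$.

(ii) If $r\ge1$, $f^{(r)}$ is integrable and $k\in\mathcal K_r$, then Condition S holds with $s=r$ and
$$g(x)=\int_{-\infty}^xf^{(r)}(t)\,dt .$$
Indeed, $F^{(r)}=g+c$ for a constant $c$. By l'Hôpital's rule, $F(x)/x^r\to c/r!$ as $x\to-\infty$, and the boundedness of $F$ forces $c=0$. In this case $g$ is uniformly continuous and $\|g\|\le\int|f^{(r)}(t)|\,dt$.

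With these substitutions, the following theorem gives Lemmas 4.2 and 4.3 and Theorems 4.1 and 4.2 of [6].

**THEOREM 4.1.** *Under Condition S,*
$$\sup_x|EF_n(x)-F(x)|\le M_s\|g\|H_n .\tag{4.1}$$
*If also $\sum_jh_j^s=\infty$, then at each continuity point $x$ of $g$,*
$$EF_n(x)-F(x)=H_n\{(-1)^s\mu_sg(x)+o(1)\},\tag{4.2}$$
*and this holds uniformly in $x$ when $g$ is uniformly continuous.*

**PROOF.** The $j$th summand of $F_n(x)$ equals $\int k(u)I(X_j+h_ju\le x)\,du$, so by Fubini's theorem its mean is $\int k(u)F(x-h_ju)\,du$. Taylor's formula gives
$$F(x+t)=\sum_{i=0}^{s-1}F^{(i)}(x)\frac{t^i}{i!}+\rho(x,t)\frac{t^s}{s!},\qquad \rho(x,t)=s\int_0^1(1-v)^{s-1}g(x+vt)\,dv .$$
Since $k\in\mathcal K_s$, it follows that
$$EF_n(x)-F(x)=\frac{(-1)^s}{s!\,n}\sum_{j=1}^nh_j^s\int u^sk(u)\rho(x,-h_ju)\,du .\tag{4.3}$$
As $\rho(x,t)$ is an average of values of $g$ between $x$ and $x+t$, we obtain (4.1).

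For (4.2), let $A=\{x\}$ in the pointwise case and $A=R$ in the uniform case, and put
$$w(t)=\sup\{|g(y+z)-g(y)|:y\in A,\ |z|\le t\}.$$
This function is bounded and nondecreasing, and $w(t)\to0$ as $t\downarrow0$. Replacing $\rho$ by $g(x)$ in (4.3) produces $(-1)^s\mu_sg(x)H_n$. For $x\in A$, the error is at most
$$\frac1n\sum_{j=1}^nh_j^se_j,\qquad e_j=\frac1{s!}\int|u^sk(u)|\,w(h_j|u|)\,du .$$
By dominated convergence, $e_j\to0$. Since $\sum_jh_j^s=\infty$, the error is $o(H_n)$. $\square$

Propositions 4.1 and 4.2 and Corollaries 4.1 and 4.2 of [6] are special cases of the next statement.

**COROLLARY 4.1.** *Under Condition S,*
$$\sup_xE|F_n(x)-F(x)|^2\le M_0^2n^{-1}+(M_s\|g\|H_n)^2 .$$
*If also $\sum_jh_j^s=\infty$, then at each continuity point $x$ of $g$,*
$$E|F_n(x)-F(x)|^2=n^{-1}F(x)(1-F(x))+(\mu_sg(x)H_n)^2+o(n^{-1}+H_n^2).$$

**PROOF.** Write the mean square error as variance plus squared bias. Since $|K|\le M_0$, the variance is at most $M_0^2/n$, and (4.1) gives the first assertion. Lemma 4.1 and (4.2) give the second. $\square$

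## 5. Asymptotic normality of the estimators

Lemma 4.1 reduces the limit law of $F_n(x)$ to that of a binomial proportion, so Lyapounov's theorem is not needed. By Remark 4.1, the following result contains Theorems 5.1 and 5.2 of [6].

**THEOREM 5.1.** *Under the assumptions of Theorem 3.1, for each $x$ with $0<F(x)<1$,*
$$n^{1/2}\big(F_n(x)-EF_n(x)\big)\to N\big(0,F(x)(1-F(x))\big)\quad\text{in law.}$$
*If Condition S holds and $n^{-1/2}\sum_{j=1}^nh_j^s\to0$, then $EF_n(x)$ may be replaced by $F(x)$.*

**PROOF.** By the de Moivre–Laplace theorem, $n^{1/2}(G_n(x)-F(x))$ has the stated limit law. Its difference from $n^{1/2}(F_n(x)-EF_n(x))$ has mean zero and, by Lemma 4.1, variance tending to zero. The two sequences therefore have the same limit law. Under the additional assumptions, (4.1) gives $n^{1/2}(EF_n(x)-F(x))\to0$. $\square$
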